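# A short proof of the age bound for multi-hop satellite networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soret, Ravikanti and Popovski model a satellite relay chain as $K$ first-come-first-served M/M/1 queues in series, with a common service rate $\mu$ and updates entering the first node at rate $\lambda<\mu$. Their main result is a closed-form lower bound on the average Age of Information (AoI). We give a short, self-contained proof of that bound for every $K$. It uses neither the area under the age curve, nor Burke's theorem, nor integrals of incomplete gamma functions. Combined with classical queueing results, the argument also gives the exact average AoI of the chain. For two nodes that both receive ground traffic, it gives the exact average age of the last delivered packet, and shows that the earlier estimate for this case is not always a lower bound.

## I. Introduction

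A satellite in low orbit is often out of sight of every ground station. The status updates that it collects must then pass from satellite to satellite, and they may be buffered at each hop. In tracking services, the cost of this relaying is measured by the Age of Information (AoI), the time since the newest delivered update was generated.

Soret, Ravikanti and Popovski [1] represent the chain by $K$ identical M/M/1 queues in series, with arrival rate $\lambda$ and service rate $\mu>\lambda$. They obtain a lower bound on the average AoI in terms of incomplete gamma functions. Their derivation cuts the area under the age curve into trapezoids, which leaves a cross moment of waiting and interarrival times. The delay distribution is taken from Burke's theorem and the independence of the sojourn times. A conditional waiting time is then expressed through incomplete gamma functions, and these are integrated again.

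The exact average AoI is known for one queue [2], including general service times [3], and for two queues [4]. In [5], longer chains are described as unsolved and are bounded by a correlation argument. The expression proposed in [6] for every $K$ disagrees with the two-queue result. The bound of [1] is extended to cross traffic in [7], with the same plan of proof.

Here we look forward from a fixed instant and ask when the next update will be delivered. This time has the same distribution as the age, a fact used for periodic arrivals in [8] and in stationary form in [9]. The bound then becomes the mean positive part of a single random variable, and memorylessness gives its closed form. Two steps are retained from [1]: comparing consecutive packets, and replacing a sum of service times by its mean. The delay distribution comes from the product form [10] and the counting argument of [11]. We prove both, so the bound depends on no quoted queueing theorem.

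Section II fixes the model, Section III proves the bound and then finds the exact value, Section IV treats ground traffic at both nodes of a two-node chain, and Section V concludes. The proof of the bound is complete at the end of Section III-A.

## II. Setting up the model

Updates are generated by a Poisson process of rate $\lambda>0$ and visit nodes $1,\dots,K$ in order. Every node has an unlimited buffer and serves first come, first served (FCFS). All service times are exponential with rate $\mu>\lambda$, independent of each other and of the generation process. Put

$$\rho=\frac{\lambda}{\mu},\qquad \alpha=\mu-\lambda,\qquad s=\frac{K-1}{\mu}.$$

The system is in steady state on the whole time axis. The age is $\Delta(t)=t-u(t)$, where $u(t)$ is the generation time of the last packet delivered by time $t$. By ergodicity, its time average is $\bar\Delta=E[\Delta(0)]$.

Under FCFS, later packets have no effect on a packet's delay. Moreover, the gaps between generation times, read backwards from time $0$, are independent exponentials. Hence the $n$th most recent packet has the steady-state delay distribution, independently of how long ago it was generated and of all later packets.

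Two packets are singled out:

- *Packet 0* is the last one generated before time $0$. It is generated at $-X$ and has network delay $T$.
- *Packet 1* is the first one generated after time $0$. It is generated at $Y$, has service times $S_1,\dots,S_K$, waits in buffers for a total time $W^*$, and is delivered at time $D$.

The variables $X,Y,T,S_1,\dots,S_K$ are independent, and $X,Y$ are exponential with rate $\lambda$. We write $G=X+Y$, $S=S_1+\dots+S_K$ and $S_{<k}=S_1+\dots+S_{k-1}$.

## III. Average AoI when ground traffic enters at the first node

### A. Analysis of the bound with $K$ nodes

*The delay.* The weights $\rho^{n_1+\dots+n_K}$ on the queue lengths satisfy the balance equations. Indeed, relative to the weight of a state, the flows into it and out of it both equal $\lambda$ plus $\mu$ for each nonempty node. So the number $N$ of packets present at time $0$ is a sum of $K$ independent geometric variables.

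Also, $N\ge n$ exactly when the $n$th most recent packet is still present. By Section II, $N$ is therefore distributed as the number of Poisson points in an independent interval of length $T$. For $0\le z\le1$,

$$E\big[e^{-\lambda(1-z)T}\big]=E[z^N]=\Big(\frac{1-\rho}{1-\rho z}\Big)^K=\Big(\frac{\alpha}{\alpha+\lambda(1-z)}\Big)^K .$$

A Laplace transform is determined by its values on an interval. Thus $T$ is Erlang with shape $K$ and rate $\alpha$, and $E[T]=K/\alpha$.

*The age.* For $x\ge0$, we have $\Delta(x)>x$ exactly when packet 1 has not been delivered by time $x$. Stationarity gives $P(\Delta(0)>x)=P(D>x)$. Since $D=Y+S+W^*$,

$$\bar\Delta=\frac1\lambda+\frac K\mu+E[W^*]. \tag{1}$$

*The inequality.* Packet 1 begins its last service at $Y+W^*+S_{<K}$. This cannot precede the delivery of packet 0 at $T-X$, so $W^*\ge(T-S_{<K}-G)^+$. The variable $S_{<K}$ has mean $s$ and is independent of $(T,G)$. Jensen's inequality gives

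$$E[W^*]\ge E\big[(T-s-G)^+\big]. \tag{2}$$

*The closed form.* At time $x\ge0$, both exponential phases of $G$ are unfinished with probability $e^{-\lambda x}$, and exactly one is unfinished with probability $\lambda xe^{-\lambda x}$. Each unfinished phase has mean remaining length $1/\lambda$. From $(x-G)^+=x-G+(G-x)^+$ we get

$$\lambda E\big[(x-G)^+\big]=\lambda x-2+(\lambda x+2)e^{-\lambda x}. \tag{3}$$

Set $x=T-s$ and average over the event $T>s$. By the definition $\Gamma(a,x)=\int_x^\infty t^{a-1}e^{-t}dt$,

$$E\big[T^me^{-\theta T};\,T>s\big]=\frac{\alpha^K\,\Gamma(K+m,(\alpha+\theta)s)}{(\alpha+\theta)^{K+m}\,\Gamma(K)} .$$

Only $m\in\{0,1\}$ and $\theta\in\{0,\lambda\}$ occur, and $\alpha+\lambda=\mu$. The right side of (2) is therefore $\lambda L$, where

$$
\begin{aligned}
L={}&\frac{\lambda\Gamma(K+1,\alpha s)-\alpha(\lambda s+2)\Gamma(K,\alpha s)}{\alpha\lambda^2\Gamma(K)}\\
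&+\Big(\frac\alpha\mu\Big)^Ke^{\lambda s}\,
\frac{\lambda\Gamma(K+1,\mu s)-\mu(\lambda s-2)\Gamma(K,\mu s)}{\mu\lambda^2\Gamma(K)} .
\end{aligned}\tag{4}
$$

This proves the bound on $\bar\Delta$. In [1] it is phrased through the total waiting time $W_i$ and the preceding gap $Y_i$ of a steady-state packet. Given the gap, $W_i$ and $W^*$ have the same law. The density $\lambda^2ye^{-\lambda y}$ of $G$ is $\lambda y$ times that of $Y_i$, so $E[W^*]=\lambda E[W_iY_i]$. We have obtained the full statement.

**Theorem 1** (Soret, Ravikanti and Popovski). *In the model of Section II, for every $K\ge1$ and $0<\lambda<\mu$,*

$$\bar\Delta=\lambda\Big(E[W_iY_i]+\frac{K}{\mu\lambda}+\frac1{\lambda^2}\Big),\qquad E[W_iY_i]\ge L. \tag{5}$$

Expression (4) is the one in [1], with its $S_{\setminus K}$ set to the mean $s$ as prescribed there. The display in [1] is printed with "$\le$", but the surrounding text calls it a lower bound, which is the correct direction.

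### B. The exact value with $K$ nodes

The same two packets determine what is lost in (2). Let $V_k$ and $D_k$ be the times at which packets 0 and 1 leave node $k$. Then

$$D_k=\max(D_{k-1},V_k)+S_k,\qquad D_0=Y .$$

Subtracting $S_1+\dots+S_k$ and iterating gives

$$D=S+\max(Y,W),\qquad W=\max_{1\le k\le K}(V_k-S_{<k})^+ . \tag{6}$$

In particular $W^*=(W-Y)^+$, and $W$ is independent of $Y$.

Setting $Y=0$ in (6) shows that $S+W$ is the delay of a packet that follows packet 0 after the exponential gap $X$. It thus has the steady-state delay distribution. Since $D=S+W+(Y-W)^+$ and $Y$ is memoryless,

$$\bar\Delta=E[T]+\frac{P(Y>W)}{\lambda}=E[T]+\frac{P(W^*=0)}{\lambda}. \tag{7}$$

For one node this agrees with [3, Theorem 17].

To evaluate the probability, we quote the theorems of Burke and Reich [12], [13], [14, Sec. 2.2]. In a stationary FCFS M/M/1 queue, the departures preceding that of a given packet, seen backwards from it, form a Poisson process with the arrival rate. This process is independent of the packet's sojourn time. In our chain, the sojourn times of a packet at the successive nodes are consequently independent exponentials with rate $\alpha$.

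Extend the chain beyond node $K$, and put $\sigma=1-\rho$. Define the *lead* as the number of nodes completed by packet 0 minus the number completed by packet 1. At time $Y$, the lead counts the points of a rate-$\alpha$ Poisson process in an independent interval of length $G$. Its generating function is $\rho^2/(1-\sigma z)^2$.

From then until it reaches zero, the lead rises at rate $\alpha=\sigma\mu$ and falls at rate $\mu$. Let $\tau$ be the number of falls needed to reach zero, which is finite because $\sigma<1$. Packet 1 first waits at node $\tau+1$, so in the original chain

$$P(W^*>0)=P(\tau<K).$$

Let $B(z)=\sum_{n\ge1}b_nz^n$ be the generating function of the number of falls needed to lower the lead by one. First-passage paths with $n$ falls and $n-1$ rises are counted by a Catalan number, so

$$b_n=\frac1n\binom{2n-2}{n-1}\frac{\sigma^{n-1}}{(1+\sigma)^{2n-1}}. \tag{8}$$

Conditioning on the first step gives $(1+\sigma)B=z+\sigma B^2$. This equation can be rewritten in two ways:

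$$(1-B)(1-\sigma B)=1-z,\qquad \sigma(1-B)^2=1-z-\rho(1-B).$$

Since $E[z^\tau]=\rho^2/(1-\sigma B)^2$, it follows that

$$\frac{E[z^\tau]}{1-z}=\frac{\rho^2(1-B)^2}{(1-z)^3}
=\frac{\rho^2}{\sigma}\left[\frac1{(1-z)^2}-\frac{\rho(1-B)}{(1-z)^3}\right].$$

The coefficient of $z^{K-1}$ is $P(\tau<K)=\rho^2(K-\rho c_K)/\sigma$, where

$$c_K=\binom{K+1}2-\sum_{n=1}^{K-1}\binom{K+1-n}2b_n . \tag{9}$$

Substituting into (7), and using $\rho^2/(\lambda\sigma)=\rho/\alpha$, gives the exact value.

**Theorem 2.** *In the model of Section II, for every $K\ge1$ and $0<\lambda<\mu$,*

$$\bar\Delta=\frac1\lambda+\frac K\mu+\frac{\rho^2}{\mu-\lambda}\,c_K . \tag{10}$$

For $K=1$ this is the formula of [2]. For $K=2$ the last term is $2\rho^2/\alpha+\rho^2/(2\mu-\lambda)$, which agrees with the two-queue result as stated in [5, Theorem 2]. The expression in [6] has $K$ in place of $c_K$. We know of no earlier statement of (10) for $K\ge3$.

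### C. Numerical evaluation

The table evaluates the formulas at $\mu=1$ and $\lambda=1/2$.

| $K$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Mean delay $K/\alpha$ | 2 | 4 | 6 | 10 | 20 |
| Lower bound from (5) | 3.500 | 5.061 | 6.701 | 10.162 | 19.451 |
| Exact AoI (10) | 3.500 | 5.167 | 6.926 | 10.605 | 20.235 |

By (7), the average AoI exceeds the mean delay by $P(\tau\ge K)/\lambda$. For fixed rates, this difference decreases to zero as the chain grows.

## IV. Average AoI when ground traffic enters at both of two nodes

### A. Analysis of the two-node chain

Let $K=2$, with independent Poisson ground traffic of rate $p\lambda$ at node 1 and $(1-p)\lambda$ at node 2. Both nodes serve at rate $\mu>\lambda$. Put $\alpha_1=\mu-p\lambda$ and $\alpha_2=\mu-\lambda$, so that the mean delay is $1/\alpha_2+p/\alpha_1$.

Deliveries can now be out of order. We continue to measure the age of the *last delivered* packet. The age of the freshest delivered packet is never larger.

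We use one more classical result [14, Sec. 3.1]. Consider a stationary open network of FCFS exponential servers, with Poisson inputs and fixed routes. Its time reversal is a network of the same kind, with the same rates and the routes reversed.

In our reversed network, all packets enter node 2, and each continues to node 1 independently with probability $p$. The last delivery before time $0$ becomes the first arrival after time $0$. Hence $\Delta(0)$ is the exit time of packet 1 in the reversed network, to which the notation now refers.

No packet is delayed there by a later one. Thus (6) holds along the route of packet 1, with $V_k$ the time at which node $k$ finishes all earlier packets. Averaging over the route gives (7) again. It remains to find the probability that packet 1 waits.

Packet 0 spends an exponential time $T_2$ of rate $\alpha_2$ at node 2. Packet 1 waits at that node with probability $P(T_2>G)=\rho^2$.

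By the Burke–Reich theorems, when packet 0 leaves node 2, the number of earlier packets at node 1 is geometric with ratio $p\rho$ and independent of $T_2$. Packet 0 joins them with probability $p$. The resulting work $U$ at node 1 is positive with probability $r=p+(1-p)p\rho$. Given that it is positive, it is exponential with rate $\alpha_1$.

Packet 1 waits only at node 1 exactly when it is routed there, $T_2<G$, and $U>G-T_2+S_2$. The time $T_2$ ends in the first phase of $G$ with probability $\sigma$, and in the second with probability $\rho\sigma$. Positive work at node 1 outlasts each remaining phase with probability $v=\lambda/(\lambda+\alpha_1)$. Since $rv=p\rho$, the event has probability

$$p\,r\,(\sigma v^2+\rho\sigma v)\,\frac{\mu}{\mu+\alpha_1}=\frac{p^2\rho\sigma(\rho+v)}{2-p\rho}.$$

Subtracting both waiting probabilities from $1$ in (7) gives the result.

**Theorem 3.** *In this two-node model, for $0\le p\le1$ and $0<\lambda<\mu$, the average age of the last delivered packet is*

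$$\bar\Delta=\frac1{\alpha_2}+\frac p{\alpha_1}+\frac{1-\rho^2}{\lambda}
-\frac{p^2(1-\rho)}{2\mu-p\lambda}\Big(\rho+\frac{\lambda}{\lambda+\alpha_1}\Big). \tag{11}$$

### B. Numerical evaluation

The two-node cross moment in [1] is printed with the opposite sign to the conditional expectation from which it is derived. With that sign corrected, the estimate of [1] is

$$p\Big(\frac1\lambda+\frac2\mu+E\big[(T_1+T_2-\tfrac1\mu-G)^+\big]\Big)+(1-p)\Big(\frac1\lambda+\frac1\mu+\frac{\rho^2}{\alpha_2}\Big), \tag{12}$$

where $T_1,T_2,G$ are independent and $T_k$ is exponential with rate $\alpha_k$. At $\mu=1$ and $\lambda=1/2$, the two formulas give the following values.

| $p$ | 0 | 0.2 | 0.5 | 0.8 | 1 |
|---|---|---|---|---|---|
| Estimate (12) | 3.500 | 3.722 | 4.104 | 4.600 | 5.061 |
| Exact age (11) | 3.500 | 3.713 | 4.102 | 4.642 | 5.167 |

The estimate is close at these points, but at $p=0.2$ it exceeds the exact value. It is therefore not a lower bound in general, whether age refers to the last or to the freshest delivered packet.

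## V. Conclusions

For identical FCFS M/M/1 queues in series fed at the first node, the bound of [1] follows from the two packets on either side of a fixed instant, with one application of Jensen's inequality. The same packets show that the average AoI equals the mean delay plus $1/\lambda$ times the probability that the next update never waits. We evaluated this probability for every chain length. By time reversal, we also found the average age of the last delivered packet when both nodes of a two-node chain receive ground traffic. We have not computed the age of the freshest packet under out-of-order delivery, and the trends of the optimal load that [1] observes numerically are not proved here.
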